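# Deconditioning Spatial Matérn Fields: A Scalar Mediator Is Complete Exactly When It Has No Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Deconditioning recovers a high-resolution field from coarse observations that are linked to its covariates only through a mediating variable. Recovery of every field requires the conditional mean operator to be injective, which typically fails when the mediator has fewer dimensions than the covariates. We determine the null space of this operator when the mediator is read as a whole image. The covariates are $p$ independent Gaussian Matérn fields on $\mathbb R^d$, $d\ge2$, with arbitrary parameters. The mediator is one channel of noisy pixel averages of a function $h$ of the covariates that has an exponential moment. The operator is injective if and only if no nontrivial orthogonal symmetry of the covariate field fixes $h$, whatever the value of $p$, the pixel size and the noise level. The deconditional posterior from two unmatched snapshots then recovers every target in its reproducing kernel Hilbert space, as the samples grow and the regularisation is subsequently removed. Without a mediator, the law of the coarse image still determines a target with an exponential moment up to those symmetries. For polynomial $h$ without symmetry and rationally independent inverse length-scales, we prove a stability estimate, which gives logarithmic convergence rates for smooth targets.

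## 1 Introduction

A quantity of interest is often reported on a coarse grid, while the covariates that explain its fine structure are measured at another place or time. Chau, Bouabid and Sejdinovic [1] proposed to connect such datasets through a third, widely available field called the mediator. With covariates $X$, mediator $Y$ and coarse target $Z$, their model is $\mathbb E[Z|Y]=\mathbb E[f(X)|Y]$. Estimating $f$ is the *deconditioning* problem of Hsu and Ramos [2], and [1] addresses it with a Gaussian process posterior.

This leaves a basic question open: when do the unmatched data determine $f$? The equation has a unique solution only if $f\mapsto\mathbb E[f(X)|Y]$ is injective, a property known as *completeness* [3]. Kernel methods for this equation either assume identification or aim at a minimum-norm solution [4, 5, 6]. The usual sufficient conditions need at least as many mediator coordinates as covariates [3, 7, 8]. Yet the atmospheric experiment of [1] has five covariates and three mediator coordinates. The convergence theorem of [1] does not settle the matter, since it bounds a reconstruction risk for a finite-dimensional mediator feature space.

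In downscaling, however, the mediator is an image, and the pixels around a location also carry information about the covariates there. Their number alone proves nothing, because each is a blurred reading of the same non-invertible function. We show that, for Matérn covariate fields in two or more dimensions, symmetry is the only obstruction to completeness.

Using neighbouring values is an old idea. It underlies spatial lags as instruments in linear models [9] and delay embeddings of deterministic systems [10], and completeness is close to observability in filtering [11]. Identifiability from laws is known for nonlinear mixtures of spatial processes when the mixing is injective [12, 13], and for invertible unpaired translation with auxiliary variables [14]. Gross [15] reconstructs subsets of a torus from their trace along a random path. Closest to our Section 4, Assaad [16] shows that a continuously observed scalar process, built from symmetric tensors and the squared-exponential kernel on the line, determines those tensors up to an orthogonal map. These works do not give the null space of the conditional mean operator for pixel-averaged fields, or a stability estimate for it.

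Our contributions are the following.

- We compute this null space for arbitrary Matérn parameters in dimension $d\ge2$, and for a class of correlations specified only by their tails, when the mediator function has an exponential moment. We deduce the limit of the posterior of [1].
- In the same setting, we determine exactly what the full law of the data identifies, with or without a mediator. Both characterisations fail for the exponential correlation on the line.
- For Matérn fields with rationally independent inverse length-scales and a polynomial mediator without symmetry, we bound the ill-posedness and obtain rates from two single snapshots.

## 2 Background Materials

### 2.1 Notations

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$ and $\xi\sim\gamma$. We write $\|\cdot\|$ for $L^2$ norms and $\|\cdot\|_q$ for the $L^q(\gamma)$ norm. The projection of $f$ onto polynomials of degree at most $K$ is $f_{\le K}$. Functions are identified when they agree $\gamma$-almost everywhere. A function $F$ has an *exponential moment* if $\mathbb Ee^{c|F(\xi)|}<\infty$ for some $c>0$. This holds for bounded, Lipschitz and quadratic functions.

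### 2.2 Covariate fields and mediator images

The covariate field $W:\mathbb R^d\to\mathbb R^p$ has independent, centred, stationary Gaussian coordinates with unit variance and continuous paths. Let $\rho_1,\dots,\rho_L$ be the distinct correlation functions of the coordinates. Let $E_a\subset\mathbb R^p$ be spanned by the coordinates with correlation $\rho_a$, and let $\Pi_a$ project onto it. Then
$$\operatorname{Cov}(W(s),W(s'))=\sum_a\rho_a(s-s')\Pi_a .$$
The group $G=O(E_1)\times\dots\times O(E_L)$ preserves the law of $W$.

**Assumption 2.1.** One of the following holds.

- **(A)** $d\ge2$, and each $\rho_a(s)\propto(\kappa_a|s|)^{\nu_a}\mathsf K_{\nu_a}(\kappa_a|s|)$ is a Matérn correlation, with any $\nu_a,\kappa_a>0$. We then set $\alpha=1$.
- **(B)** $\rho_a(s)=\exp(-(\kappa_a+o(1))|s|^\alpha)$ as $|s|\to\infty$, where $\alpha>0$, $(d,\alpha)\ne(1,1)$, and the $\kappa_a>0$ are linearly independent over $\mathbb Q$.

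Rational independence is automatic when $L=1$. In both cases the $\rho_a$ have different tails, so they are linearly independent.

A pixel footprint is any compactly supported probability measure $\omega$ on $\mathbb R^d$. For $j\in\mathbb Z^d$ put $[F]_j=\int F(W(j+s))\,\omega(\mathrm ds)$. Given $h,f:\mathbb R^p\to\mathbb R$, the mediator and the target are
$$Y_j=[h]_j+\eta_j,\qquad Z_j=[f]_j+\zeta_j .$$
The noises are two independent i.i.d. centred families, independent of $W$, with variances $\sigma_\eta^2,\sigma_\zeta^2\in[0,\infty)$ and unknown laws. With $Y=(Y_j)_{j\in\mathbb Z^d}$, the conditional mean operator on $L^2(\gamma)$ is
$$Tf=\mathbb E\big[[f]_0\mid Y\big]=\mathbb E[Z_0\mid Y].$$

The data are two independent snapshots, and the mediator image is observed in both. In $\mathcal D_1$, each pixel $j$ of a cube of $N$ pixels carries a bag of a fixed number of values $W(j+S)$, with the offsets $S$ drawn independently from $\omega$. In $\mathcal D_2$, we observe the targets $\tilde Z_j$ on a cube of $M$ pixels. A tilde marks quantities from $\mathcal D_2$.

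### 2.3 The deconditional posterior

Let $k$ be a kernel on $\mathbb R^p$ and $\ell$ a kernel on images, with reproducing kernel Hilbert spaces $\mathcal H_k$ and $\mathcal H_\ell$. Write $y_j$ for the mediator image recentred at $j$, and $\bar k_j$ for the mean of $k_x=k(x,\cdot)$ over bag $j$. The shrinkage estimator of [1] is
$$\hat C=\Big(\tfrac1N\textstyle\sum_j\bar k_j\otimes\ell_{y_j}\Big)\Big(\tfrac1N\sum_j\ell_{y_j}\otimes\ell_{y_j}+\lambda\Big)^{-1}.$$
Put $\phi_j=\hat C\ell_{\tilde y_j}$ and $\hat A=\frac1M\sum_j\phi_j\otimes\phi_j$. With zero prior mean and working noise variance $M\epsilon$, the posterior of [1] has mean and covariance
$$\hat m_{\rm d}=(\hat A+\epsilon)^{-1}\tfrac1M\textstyle\sum_j\tilde Z_j\phi_j,\qquad \hat k_{\rm d}(x,x')=\epsilon\langle k_x,(\hat A+\epsilon)^{-1}k_{x'}\rangle_k .$$

## 3 Deconditioning with a mediator image

We first describe what the mediator can reveal, then apply this to the posterior. All proofs are in the appendix.

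### 3.1 The null space

Let $G_h=\{g\in G:h\circ g=h\}$. Let $U$ be the orthogonal complement of the span of those $v\in E_1\cup\dots\cup E_L$ along which $h$ is constant, and let $P_U$ project onto $U$. Denote by $\mathcal P_h$ the orthogonal projection of $L^2(\gamma)$ onto the $G_h$-invariant functions of $P_Ux$.

**Theorem 3.1 (Null space of the conditional mean operator).** *Suppose that Assumption 2.1 holds and that $h$ has an exponential moment. Then for every $f\in L^2(\gamma)$,*
$$Tf=0\iff\mathcal P_hf=0 .$$
*In particular, $T$ is injective if and only if $G_h=\{I\}$.*

The criterion is generic. Let $b=\mathbb E[\xi h(\xi)]$ and $A=\mathbb E[(\xi\xi^\top-I)h(\xi)]$. An element of $G_h$ fixes $b$ and commutes with $A$. Hence $G_h$ is trivial whenever $b,Ab,\dots,A^{p-1}b$ span $\mathbb R^p$, which is an open and dense condition in $L^2(\gamma)$. An example is $h(x)=\sum_i(x_i+ix_i^2)$.

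No smoothness of $h$ is needed. For $p\ge 2$, the indicator of a simplex with distinct edge lengths has no symmetry. With point sampling and no noise, one bit per pixel is therefore a complete mediator for any number of covariates. By contrast, a single point-sampled pixel loses every $f$ with $\mathbb E[f(\xi)\mid h(\xi)]=0$.

The theorem also covers non-Gaussian covariates $X=\Phi(W)$ with $\Phi$ measurable, by applying it to $f\circ\Phi$.

The proof has two steps. We first show that correlations between distant pixels determine the moments of a field with infinitely many extra spatial directions. We then zoom in along those directions, where a single sample path displays the whole function $h$.

### 3.2 Limit of the deconditional posterior

**Corollary 3.2 (Posterior limit).** *Make the assumptions of Theorem 3.1. Let $k$ be bounded and continuous, and let $f\in\mathcal H_k$. Let $\ell$ be bounded and measurable, with $\mathcal H_\ell$ separable and dense in $L^2(\mathbb P_Y)$. Denote by $\pi$ the orthogonal projection of $\mathcal H_k$ onto $\mathcal H_k\cap\ker\mathcal P_h$. Almost surely, as $N,M\to\infty$, then $\lambda\to0$, then $\epsilon\to0$,*
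$$\hat m_{\rm d}\to f-\pi f\ \text{ in }\mathcal H_k,\qquad\hat k_{\rm d}(x,x')\to\langle k_x,\pi k_{x'}\rangle_k .$$
*If $G_h=\{I\}$, then $\hat m_{\rm d}\to f$ uniformly and $\hat k_{\rm d}\to0$ pointwise.*

One admissible kernel is $\ell(y,y')=\exp(-\sum_j2^{-|j|}(\arctan y_j-\arctan y_j')^2)$, which is universal by [17]. Thus the algorithm of [1] needs only a different input to its mediator kernel.

## 4 Deconditioning without a mediator

Conditional means use only part of the data. The same tools show what the full law identifies.

**Theorem 4.1 (Identification from the coarse law).** *Suppose that Assumption 2.1 holds and that $F,F':\mathbb R^p\to\mathbb R^{p'}$ have exponential moments. Add to $([F]_j)_j$ and to $([F']_j)_j$ centred i.i.d. noises independent of $W$, possibly with different laws. If the resulting images have the same law, then $F'\circ g=F$ for some $g\in G$.*

Take $F=(h,f)$ and $F'=(h,f')$. The data then determine $f$ exactly up to the orbit $\{f\circ g:g\in G_h\}$. With no mediator, the orbit is taken under $G$. If the $p$ correlations are distinct, at most $2^p$ candidates remain, and they differ by sign changes of the covariates.

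The exclusion of $(d,\alpha)=(1,1)$ is necessary.

**Proposition 4.2 (Failure on the line).** *Let $d=1$ and let every coordinate have correlation $e^{-|s|}$. Then the conclusion of Theorem 4.1 fails for $p=8$, and the null-space formula of Theorem 3.1 fails for $p=16$.*

## 5 Convergence results

For a finite set $J\subset\mathbb Z^d\setminus\{0\}$, define
$$\mu_J(f)=\mathbb E\Big[[f]_0\prod_{i\in J}Y_i\Big].$$
Given constants $C_0,C_1$ and an integer $K\ge2$, put $R=K^{C_1}$. Let $\mathcal J_K$ contain the sets $J$ with $|J|\le C_0K$ such that distinct points of $J\cup\{0\}$ lie at distances between $\sqrt R/2$ and $2\sqrt d\,R$. In this section, constants may depend on $h$, $\omega$, the law of $W$ and the noise variances.

**Theorem 5.1 (Stability).** *Suppose that (A) holds with the $\kappa_a$ linearly independent over $\mathbb Q$. Let $h$ be a polynomial of degree $D$ with $G_h=\{I\}$. There are constants $C_0,C_1,C$ such that, for all $K\ge2$ and $f\in L^2(\gamma)$,*
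$$\|f_{\le K}\|\le e^{K^C}\max_{J\in\mathcal J_K}|\mu_J(f)|\le e^{2K^C}\|Tf\| .$$

This suggests a two-sample moment estimator. Let $\hat\mu_J(f')$ be the average, over the pixels $j$ of $\mathcal D_1$, of $\prod_{i\in J}Y_{j+i}$ times the mean of $f'$ over bag $j$. Let $\tilde\mu_J$ be the average of $\tilde Z_j\prod_{i\in J}\tilde Y_{j+i}$ over $\mathcal D_2$. Choose $f^\circ$ to minimise
$$\max_{J\in\mathcal J_K}|\hat\mu_J(f')-\tilde\mu_J|$$
over polynomials $f'$ of degree at most $DC_0K$ with $\|f'\|\le1$. Set $\hat f=f^\circ_{\le K}$.

**Theorem 5.2 (Convergence rate).** *Under the assumptions of Theorem 5.1, there is a constant $C$ such that, whenever $\|f\|_4\le1$,*
$$\mathbb E\|\hat f-f\|^2\le\|f-f_{\le K}\|^2+e^{K^C}\big(N^{-1}+M^{-1}\big).$$

Put $n=\min(N,M)$ and $K=\lfloor(\frac12\log n)^{1/C}\rfloor$. If $\|f-f_{\le K}\|=O(K^{-\beta})$, the risk is $O((\log n)^{-2\beta/C})$. Lipschitz functions satisfy this with $\beta=1/2$. If the approximation error decays geometrically, the risk is $O(\exp(-c(\log n)^{1/C}))$.

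**Proposition 5.3 (Finite models and ill-posedness).** *Suppose that Assumption 2.1 holds.*

1. *Let $h$ have an exponential moment and $G_h=\{I\}$, and let $f$ lie in a given finite-dimensional subspace of $L^4(\gamma)$. Then least squares on a suitable finite set of equations $\hat\mu_J(f')=\tilde\mu_J$ has error $O_{\mathbb P}(N^{-1/2}+M^{-1/2})$.*
2. *Let $h$ be linear and $\eta$ Gaussian with $\sigma_\eta>0$. There is $\vartheta<1$ such that $\|Tf\|\le\vartheta^K\|f\|$ whenever $f_{\le K-1}=0$.*

The mediator $h=x_1+\dots+x_p$ has no symmetry when the correlations are distinct. By the second statement, the amplification between $\|Tf\|$ and $\|f_{\le K}\|$ in Theorem 5.1 can therefore be at least exponential in $K$.

## 6 Discussion

In this spatial model, the usefulness of a mediator is decided by its symmetries, and a single channel can suffice for any number of covariates. Completeness becomes a consequence of the model with an exact criterion.

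The results assume stationary latent Gaussian fields and pointwise functions $h$ and $f$. We have not optimised the exponent in Theorem 5.1, and we do not claim that Theorem 5.2 is minimax optimal. Nonparametric rates for non-polynomial mediators and frequentist coverage of the posterior remain open. The proofs use distant pixels because their contributions are easy to separate, so it would also be useful to know how much a small patch achieves.

## References

[1] S. L. Chau, S. Bouabid, D. Sejdinovic. Deconditional downscaling with Gaussian processes. arXiv:2105.12909, 2021.

[2] K. Hsu, F. Ramos. Bayesian deconditional kernel mean embeddings. ICML, 2019.

[3] W. Newey, J. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 2003.

[4] R. Singh, M. Sahani, A. Gretton. Kernel instrumental variable regression. NeurIPS, 2019.

[5] D. Meunier, Z. Li, T. Christensen, A. Gretton. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.

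[6] Y. Zhang, K. Muandet, D. Sejdinovic, E. Fong, S. L. Chau. Instrumental and proximal causal inference with Gaussian processes. arXiv:2603.02159.

[7] X. D'Haultfœuille. On the completeness condition in nonparametric instrumental problems. *Econometric Theory*, 2011.

[8] D. Andrews. Examples of $L^2$-complete and boundedly-complete distributions. *J. Econometrics*, 2017.

[9] H. Kelejian, I. Prucha. A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. *J. Real Estate Finance Econ.*, 1998.

[10] F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 1981.

[11] R. van Handel. Observability and nonlinear filtering. *Probab. Theory Related Fields*, 2009.

[12] H. Hälvä et al. Disentangling identifiable features from noisy data with structured nonlinear ICA. arXiv:2106.09620.

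[13] H. Hälvä, J. So, R. Turner, A. Hyvärinen. Identifiable feature learning for spatial data with nonlinear ICA. AISTATS, 2024.

[14] S. Shrestha, X. Fu. Towards identifiable unsupervised domain translation. ICLR, 2024.

[15] R. Gross. Brownian motion can feel the shape of a drum. arXiv:2011.14153.

[16] O. J. Assaad. Reconstruction of heat geometry from a scalar process. arXiv:2609.27967.

[17] A. Christmann, I. Steinwart. Universal kernels on non-standard input spaces. NeurIPS, 2010.

[18] D. Ferus, H. Karcher, H.-F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.*, 1981.

[19] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[20] H. Weyl. *The Classical Groups*. Princeton, 1939.

[21] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

## A Proofs

### A.1 Moment functions

Fix $r\ge0$, and call the pairs $e=\{i,i'\}\subset\{0,\dots,r\}$ edges. An array $x=(x_{e,a})$ is *admissible* if, for each $a$, the symmetric matrix with unit diagonal and off-diagonal entries $x_{e,a}$ is positive semidefinite. It is *strictly admissible* if these matrices are positive definite.

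For admissible $x$, let $\xi_0,\dots,\xi_r\sim\gamma$ be jointly Gaussian with $\operatorname{Cov}(\xi_i,\xi_{i'})=\sum_ax_{e,a}\Pi_a$. A *moment function* is a finite linear combination of functions
$$\Psi(x)=\mathbb E\prod_{i=0}^rF_i(\xi_i),$$
where $F_0\in L^2(\gamma)$ and $F_1,\dots,F_r$ have all moments finite.

**Lemma A.1.** *A moment function is continuous on admissible arrays and real-analytic on strictly admissible arrays.*

*Proof.* Approximate $F_0$ in $L^2$, and the other factors in $L^{2r}$, by bounded continuous functions. By Hölder's inequality the error in $\Psi$ is small uniformly in $x$, which gives continuity.

Near a strictly admissible $x^0$, the Gaussian density extends holomorphically in $x$. On a small enough neighbourhood, its modulus is at most $Ce^{\delta\sum|\xi_i|^2}$ times the density at $x^0$, with $\delta$ as small as we wish. The product of the $F_i$ lies in $L^{3/2}$, so Hölder's inequality gives an integrable dominating function. ∎

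Near zero we thus have $\Psi(x)=\sum_mc_mx^m$ with $|c_m|\le C^{1+|m|}$. We view $m=(m_{e,a})$ as a multigraph without loops, whose edges carry colours $a$.

For points $s=(s_0,\dots,s_r)$, write $s_e=s_i-s_{i'}$ and $\rho(s)=(\rho_a(s_e))$. For pixels $j=(j_0,\dots,j_r)$, put
$$\bar\Psi(j)=\int\Psi(\rho(j+s))\,\omega^{\otimes(r+1)}(\mathrm ds).$$
When the pixels are distinct, $\bar\Psi(j)$ is the expected product of the corresponding noisy pixel values, because the noises are independent and centred.

### A.2 From pixels to a lifted field

**Proposition A.2 (Lifting).** *Let Assumption 2.1 hold. Let $\Psi$ be a moment function with $\bar\Psi(j)=0$ whenever the pixels $j_i$ are sufficiently far apart. Then for all $n$, all $s_i\in\mathbb R^d$ and all $t_i\in\mathbb R^n$,*
$$\Psi\Big(\big(\rho_a(s_e)\,e^{-\kappa_a|t_e|^2}\big)_{e,a}\Big)=0. \tag{1}$$

*Proof.* Give $m$ the weight $\theta(m)=(\sum_a\kappa_am_{e,a})_e$, and group the Taylor series as $\Psi=\sum_\theta\Psi_\theta$. Each $\Psi_\theta$ is a polynomial, and under (B) it is a single monomial.

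Let $\mathcal C$ be the set of configurations of $r+1$ distinct points, taken in increasing order if $d=1$. This set is open and connected. Call $\theta$ *active* if $\Psi_\theta(\rho(\cdot))$ is not identically zero on $\mathcal C$. We show that no weight is active.

**Distinct weights decay at distinct speeds.** Put $|\theta|_u=\sum_e\theta_e|u_e|^\alpha$, which is analytic in $u\in\mathcal C$. For $e=\{i,i'\}$,
$$(\nabla_{u_i}\cdot\nabla_{u_{i'}})\,|\theta|_u=-\theta_e\,\alpha(\alpha+d-2)\,|u_e|^{\alpha-2}. \tag{2}$$
Here $\alpha+d-2\neq0$. So $|\theta|_u-|\theta'|_u$ is a nonzero analytic function when $\theta\ne\theta'$, and the numbers $|\theta|_u$ are pairwise distinct for almost every $u$. Only finitely many of them lie below any given level.

**Active weights survive averaging.** We claim the following for active $\theta$ and almost every $u$. As $R\to\infty$, uniformly over $s=Ru+O(1)$,
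$$\Psi_\theta(\rho(s))\ \text{ has constant sign and modulus }\ \exp\big(-(|\theta|_u+o(1))R^\alpha\big). \tag{3}$$
Under (B) this is immediate. Under (A), we use the Bessel integral
$$e^{z}z^\nu\mathsf K_\nu(z)=c_\nu z^{2\nu}\int_0^\infty e^{-zy}\,(y(y+2))^{\nu-1/2}\,\mathrm dy. \tag{4}$$
The function $A_\theta(s)=e^{|\theta|_s}\Psi_\theta(\rho(s))$ is a polynomial in the quantities $e^{\kappa_a|s_e|}\rho_a(s_e)$. Watson's lemma therefore gives an asymptotic expansion
$$A_\theta(Rv)\sim\sum_\beta b_\beta(v)R^\beta ,$$
locally uniformly in $v\in\mathcal C$. The exponents decrease to $-\infty$, and the $b_\beta$ are analytic on $\mathcal C$.

We check that some $b_\beta$ is nonzero. Consider Laplace transforms of finite sums $\sum_iy^{\beta_i-1}\varphi_i(y)$, where $\beta_i>0$ and $\varphi_i$ is analytic on $[0,\infty)$ with polynomial growth. This class contains the negative powers of $R$. It is closed under products, since the convolution of two such terms is
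$$y^{\beta+\beta'-1}\int_0^1\tau^{\beta-1}(1-\tau)^{\beta'-1}\varphi(y\tau)\varphi'(y(1-\tau))\,\mathrm d\tau .$$
By (4), it contains $R\mapsto R^{-B}A_\theta(Rv)$ for large $B$.

Merge the terms whose exponents differ by integers. A nonzero sum is then asymptotic to a nonzero multiple of a power of $y$ at zero, so its transform is asymptotic to a nonzero multiple of a power of $R$. If all the $b_\beta$ vanished, $A_\theta$ would therefore vanish identically, and $\theta$ would not be active.

The first nonzero $b_\beta$ is nonzero at almost every $u$. For $s=Ru+O(1)$ we obtain $A_\theta(s)=(b_\beta(u)+o(1))R^\beta$, which proves (3).

**The slowest term dominates.** Suppose that some weight is active, and choose $u$ outside the countably many null sets above. Let $\theta^*$ minimise $|\theta|_u$ among active weights, with value $w$. Let $w'>w$ be the next value taken by $|\theta(m)|_u$ over all $m$, and choose $\delta>0$ with $(1-2\delta)w'>w$.

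For $s=Ru+O(1)$, the weights below $w$ contribute zero. For large $R$, those above $w$ contribute at most
$$\sum_{|\theta(m)|_u\ge w'}C^{1+|m|}e^{-(1-\delta)|\theta(m)|_uR^\alpha}=O\big(e^{-(1-2\delta)w'R^\alpha}\big),$$
because $|\theta(m)|_u\ge c|m|$. By (3), the term $\Psi_{\theta^*}$ dominates. Take $j_i$ to be a lattice point nearest to $Ru_i$. The integrand of $\bar\Psi(j)$ then has a constant nonzero sign, contradicting the hypothesis. If $r=0$ there are no edges, and the proposition is trivial.

**Conclusion.** Under (B), all the $c_m$ vanish. Admissible arrays form a convex set, so Lemma A.1 gives $\Psi\equiv0$.

Under (A), when the $s_i$ are far apart, the left side of (1) equals
$$\sum_\theta e^{-\sum_e\theta_e|t_e|^2}\,\Psi_\theta(\rho(s))=0 .$$
For $s\in\mathcal C$ the array in (1) is strictly admissible. Indeed, Matérn kernels are strictly positive definite, and a Schur product with a correlation matrix preserves this property. The left side of (1) is thus analytic on the connected set $\mathcal C\times(\mathbb R^n)^{r+1}$, and it vanishes there. Continuity covers coincident points. ∎

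### A.3 Rigidity of the lifted field

Put $\boldsymbol\kappa=\sum_a\kappa_a\Pi_a$. Let $V_{i_1\dots i_l}$, for $l\ge0$ and indices in $\mathbb N$, be independent copies of $W$, with $V_\emptyset=W$. For finitely supported sequences $t$, define
$$W^\sharp(s,t)=e^{-\boldsymbol\kappa|t|^2}\sum_{l\ge0}\frac{(2\boldsymbol\kappa)^{l/2}}{\sqrt{l!}}\sum_{i_1,\dots,i_l}V_{i_1\dots i_l}(s)\,t_{i_1}\cdots t_{i_l}.$$
Its covariance is $\sum_a\rho_a(s-s')e^{-\kappa_a|t-t'|^2}\Pi_a$, as in (1), and $W^\sharp(s,0)=W(s)$. Let $\mathcal T$ be the countable set of pairs $(s,t)$ with rational entries. Define the $p\times n$ matrix $B_n(s)$ and the $p\times p$ matrix $\Sigma(s)$ by
$$B_n(s)=n^{-1/2}(2\boldsymbol\kappa)^{1/2}\,[V_1(s)\ \cdots\ V_n(s)],\qquad\Sigma(s)=\sum_a2\kappa_a\rho_a(s)\Pi_a .$$
Almost surely, the following hold for all $s,s'\in\mathbb Q^d$, as $n\to\infty$ through powers of two.

- **(P1)** $W^\sharp(s,\cdot)$ is continuous on each $\mathbb R^n$. For every $\varrho>0$, $\sup_{v\in\mathbb R^n,|v|\le\varrho}|W^\sharp(s,v/\sqrt n)-W(s)-B_n(s)v|\to0$.
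- **(P2)** $B_n(s)B_n(s')^\top\to\Sigma(s-s')$.
- **(P3)** The averages of $W$ over growing cubes of $\mathbb Z^d$ tend to zero.

Properties (P2) and (P3) follow from the law of large numbers and the ergodic theorem. For (P1), note that $|v^{\otimes l}-v'^{\otimes l}|\le l|v-v'|$ on the unit ball of $\mathbb R^n$. By the Sudakov–Fernique inequality, each coordinate of the inner sum of order $l\ge1$ has expected supremum at most $2l\sqrt n$ in absolute value on that ball. This gives locally uniform convergence of the series. It also bounds the expected supremum in (P1) by $O(n^{-1/2})$, which is summable along powers of two.

For square-integrable $F$, define
$$\mathcal OF(x)=\mathbb EF\big(e^{-\boldsymbol\kappa}x+(I-e^{-2\boldsymbol\kappa})^{1/2}\xi\big).$$
The function $\mathcal OF$ is continuous. The operator $\mathcal O$ commutes with $G$. It is injective, since it multiplies each product Hermite polynomial by a positive number.

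Let $e_n$ be the unit sequences. For $n$ beyond the support of $t$, the vectors $W^\sharp(s,t+e_n)-e^{-\boldsymbol\kappa}W^\sharp(s,t)$ are independent of each other and of $W^\sharp(s,t)$, with covariance $I-e^{-2\boldsymbol\kappa}$. Therefore, almost surely,
$$\mathcal OF(W^\sharp(s,t))=\lim_{n\to\infty}\frac1n\sum_{i\le n}F(W^\sharp(s,t+e_i)). \tag{5}$$
For continuous $\psi$, let $\mathcal N(\psi)$ be the subspace of directions along which $\psi$ is constant.

**Lemma A.3 (Rigidity).** *Let $F,F'$ be square-integrable and vector-valued. Let $W^\sharp,W'^\sharp$ be copies of the lifted field, coupled so that $F(W^\sharp)=F'(W'^\sharp)$ on $\mathcal T$. Let $Q'$ project onto $\mathcal N(\mathcal OF')^\perp$. Then almost surely there is $g\in G$ with $F'\circ g=F$ and $Q'W'=Q'gW$.*

*Proof.* Put $\psi=\mathcal OF$, $\psi'=\mathcal OF'$, $\mathcal N=\mathcal N(\psi)$ and $\mathcal N'=\mathcal N(\psi')$. By (5) and continuity, $\psi(W^\sharp(s,t))=\psi'(W'^\sharp(s,t))$ for all $s\in\mathbb Q^d$ and all $t$. Fix an outcome at which this identity holds and both copies satisfy (P1)–(P3).

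**Zooming in.** Stack $B_n(s)$ above $B_n'(s)$ to form a $2p\times n$ matrix $\mathbf B_n(s)$. By (P2) and a diagonal argument, $\mathbf B_n(s)\mathbf B_n(s)^\top\to\Gamma(s)$ along one subsequence, for every rational $s$. Applying (P1) to the bounded vectors $v=\mathbf B_n(s)^\top z$, with $z\in\mathbb R^{2p}$, gives
$$\psi(W(s)+y)=\psi'(W'(s)+y')\quad\text{for all }(y,y')\in\operatorname{range}\Gamma(s). \tag{6}$$
Both diagonal blocks of $\Gamma(s)$ equal the invertible matrix $\Sigma(0)$, so this range projects onto both factors. For $(y,y')$ in the range, (6) then shows that $y\in\mathcal N$ if and only if $y'\in\mathcal N'$. Hence there is a matrix $A(s)$ with kernel $\mathcal N$ such that $Q'y'=A(s)y$ on the range.

It follows that $A(s)B_n(s)-Q'B'_n(s)\to0$ in norm along the subsequence. Property (P2) now yields
$$A(s)\,\Sigma(s-s')\,A(s')^\top=Q'\,\Sigma(s-s')\,Q'. \tag{7}$$

**The linear part is constant.** Let $s_0$ be the midpoint of rational points $s_1,s_2$. Then $\Sigma_0:=\Sigma(s_0-s_1)=\Sigma(s_0-s_2)$, and this matrix is positive definite if $|s_1-s_2|$ is below a fixed constant. By (7),
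$$A(s_0)\,\Sigma_0\,(A(s_1)-A(s_2))^\top=0 .$$
Every column $v$ of $(A(s_1)-A(s_2))^\top$ lies in $\mathcal N^\perp$ and satisfies $\Sigma_0v\in\mathcal N$. So $v^\top\Sigma_0v=0$ and $v=0$. Thus $A(s)=A$ is constant on $\mathbb Q^d$.

Since the $\rho_a$ are linearly independent, (7) gives $A\Pi_aA^\top=Q'\Pi_aQ'$ for each $a$. Two linear maps on $E_a$ with the same product by their adjoints differ on the right by an element of $O(E_a)$. Consequently $A=Q'g$ for some $g\in G$.

**The translation vanishes.** Put $b(s)=Q'(W'(s)-gW(s))$. Equation (6) becomes $\psi(z)=\psi'(gz+b(s))$ for all $z$. So $b(s)-b(0)$ is a period of $\psi'$ lying in $\mathcal N'^\perp$. These periods form a closed subgroup containing no line, which is therefore discrete. As $b$ is continuous on $\mathbb R^d$, it is constant, and (P3) forces $b=0$. Hence $\psi'\circ g=\psi$, and the injectivity of $\mathcal O$ gives $F'\circ g=F$. ∎

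### A.4 Proofs of Section 3

*Proof of Theorem 3.1.* Write $\bar f=\int_{G_h}f\circ g\,\mathrm dg$, using Haar measure. The group $G_h$ preserves $U$, so $\mathcal P_hf=\mathbb E[\bar f(\xi)\mid P_U\xi]$.

For $g\in G_h$, the pairs $(gW,Y)$ and $(W,Y)$ have the same law. Moreover, $(I-P_U)W$ is independent of $(P_UW,Y)$. Hence $Tf=T\mathcal P_hf$, which proves one implication.

Conversely, let $Tf=0$. Then $\mu_J(f)=0$ for every $J$. Proposition A.2 gives
$$\mathbb E\Big[f(W(0))\prod_{i=1}^rh(W^\sharp(\tau_i))\Big]=0$$
for all $r$ and all $\tau_i\in\mathcal T$, with repetitions allowed. Polynomials are dense in $L^2$ for a finite-dimensional law with an exponential moment. Therefore $f(W(0))$ is orthogonal to $L^2(\mathcal A)$, where $\mathcal A=\sigma(h(W^\sharp(\tau)):\tau\in\mathcal T)$.

Put $\mathcal N=\mathcal N(\mathcal Oh)$, which is preserved by $G_h$. For finitely many $z_i\in\mathcal N^\perp$ and $s_i\in\mathbb Q^d$, define
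$$\Lambda(W)=\sum_i\langle z_i,W(s_i)\rangle,\qquad\Xi(W)=\int_{G_h}e^{\Lambda(gW)}\,\mathrm dg .$$
Draw two copies of the family $(V_{i_1\dots i_l})$ that are conditionally independent given $\mathcal A$. Lemma A.3 applies with $F=F'=h$. It shows that $W'$ and $gW$ agree modulo $\mathcal N$ for some $g\in G_h$, so $\Xi(W')=\Xi(W)$. Thus $\Xi(W)$ has zero conditional variance and is $\mathcal A$-measurable. It follows that
$$0=\mathbb E[f(W(0))\,\Xi(W)]=\mathbb E\big[\bar f(W(0))e^{\Lambda(W)}\big]=\mathbb Ee^{\Lambda(W)}\;\mathbb E\bar f(\xi+v),$$
where $v=\sum_{i,a}\rho_a(s_i)\Pi_az_i$.

By linear independence of the $\rho_a$, these vectors $v$ fill $\sum_a\Pi_a\mathcal N^\perp$. For a direction in $E_a$, averaging over that direction commutes with the injective operator $\mathcal O$. So $h$ is constant along it exactly when $\mathcal Oh$ is. This gives $U^\perp=\bigoplus_a(\mathcal N\cap E_a)$, that is, $U=\sum_a\Pi_a\mathcal N^\perp$.

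We have shown that $\mathbb E[\bar f(\xi)e^{\langle v,\xi\rangle}]=0$ for all $v\in U$. By uniqueness of Laplace transforms, $\mathcal P_hf=0$.

Finally, $2P_U-I$ belongs to $G_h$. If $G_h$ is trivial, then $U=\mathbb R^p$ and $\mathcal P_h$ is the identity. Otherwise some linear function is not $G_h$-invariant, and $\mathcal P_h$ has a nonzero kernel. ∎

*Proof of Corollary 3.2.* Regard $T$ as an operator on $\mathcal H_k$, where it is Hilbert–Schmidt. Let $\mathcal I$ embed $\mathcal H_\ell$ into $L^2(\mathbb P_Y)$, and put $H_\lambda=\mathcal I\mathcal I^*(\mathcal I\mathcal I^*+\lambda)^{-1}$.

The Gaussian field is mixing because its correlations tend to zero, so each snapshot is ergodic. By the Hilbert-valued ergodic theorem, $\hat C\to T^*\mathcal I(\mathcal I^*\mathcal I+\lambda)^{-1}$, and
$$\hat A\to T^*H_\lambda^2T,\qquad\tfrac1M\textstyle\sum_j\tilde Z_j\phi_j\to T^*H_\lambda Tf .$$
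Density of $\mathcal H_\ell$ gives $H_\lambda\to I$ strongly as $\lambda\to0$, and compactness gives $H_\lambda T\to T$ in norm. Lastly, $\epsilon(T^*T+\epsilon)^{-1}$ converges strongly to the projection onto $\ker T$, which is $\pi$ by Theorem 3.1. If $G_h$ is trivial, then $\pi=0$, because elements of $\mathcal H_k$ are continuous. ∎

### A.5 Proofs of Section 4

*Proof of Theorem 4.1.* Choose one coordinate at each of $r+1$ distinct pixels. Apply Proposition A.2 to the difference of the two resulting moment functions. All mixed moments of $F(W^\sharp)$ and $F'(W^\sharp)$ then agree. By the exponential moments, the two fields have the same law on $\mathcal T$. Couple two lifted fields conditionally independently given this common observation, and apply Lemma A.3. ∎

*Proof of Proposition 4.2.* We use a Clifford system, as in [18]. Identify $\mathbb R^8$ with pairs of quaternions. Let $S_0(z,z')=(z,-z')$, and let $S_1,\dots,S_4$ be the maps $(z,z')\mapsto(uz',\bar uz)$ for $u=1,\mathrm i,\mathrm j,\mathrm k$. These matrices are symmetric and traceless, and
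$$S_iS_j+S_jS_i=2\delta_{ij}I,\qquad S_0S_1S_2S_3S_4=-I .$$
Put $q_i(x)=\langle S_ix,x\rangle$ and $n(x)=|x|^2$. The process $W$ is Markov with generator $\mathcal L=\Delta-x\cdot\nabla$, and
$$\mathcal Lq_i=-2q_i,\quad\mathcal Ln=16-2n,\quad\nabla q_i\cdot\nabla q_j=4\delta_{ij}n,\quad\nabla q_i\cdot\nabla n=4q_i,\quad|\nabla n|^2=4n .$$
So $\mathcal L$ acts on polynomials in $(q,n)$ through an operator that does not raise degrees and commutes with $q\mapsto-q$. Its exponential gives the transition expectations. The long-time limit from $x=0$ gives the stationary expectations. By the Markov property, the processes $(q,n)(W)$ and $(-q,n)(W)$ have the same mixed moments. They have exponential moments, so they have the same law.

Let $\varphi(q)=\arctan\sum_{i=0}^4q_i^{2i+1}$ and $F=\varphi\circ q$. Then $F(W)$ and $-F(W)$ have the same law. If $-F\circ g=F$, comparing homogeneous parts inside the arctangent gives $g^\top S_ig=-S_i$ for every $i$. Multiplying these five identities gives $-I=I$, which is impossible.

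On $\mathbb R^{16}$, take $h(x,x')=\varphi(q(x)-q(x'))$ and $f=n(x)-n(x')$. The processes $(q,n)$ of the first half and $(-q,n)$ of the second half are i.i.d. Exchanging them preserves $Y$ and reverses the sign of $[f]_0$, so $Tf=0$.

Every $g\in G_h$ commutes with the matrices $S_i\oplus(-S_i)$, hence with their product $(-I)\oplus I$. So $g$ fixes $f$. Also $U=\mathbb R^{16}$. Otherwise $G_h$ would contain a hyperplane reflection, whose normal would be a common eigenvector of anticommuting involutions. Thus $\mathcal P_hf=f\ne0$. ∎

### A.6 Proofs of Section 5

We use three standard facts from [19].

- **Diagram formula.** For polynomial $F_i$, the number $m!\,c_m$ is obtained by placing $\mathbb E\nabla^{\deg(i)}F_i(\xi)$ at vertex $i$ and contracting along each edge of colour $a$ through $\Pi_a$. Here $m!=\prod m_{e,a}!$.
- **Hypercontractivity.** A polynomial $P$ of degree $n$ satisfies $\|P\|_q\le(q-1)^{n/2}\|P\|$ for $q\ge2$.
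- **Maximal correlation.** The largest correlation between functions of two jointly Gaussian vectors is their largest canonical correlation.

A *rooted graph* is a coloured multigraph without loops and with one free coloured edge. Placing the tensors $h_n=\mathbb E\nabla^nh(\xi)$ at its vertices and contracting gives a vector in $\mathbb R^p$.

**Lemma A.4.** *If $h$ is a polynomial with $G_h=\{I\}$, the vectors of rooted graphs span $\mathbb R^p$.*

*Proof.* First allow loops. By the first fundamental theorem for orthogonal groups [20], such contractions span the $G$-equivariant polynomial maps from tuples of symmetric tensors to $\mathbb R^p$.

Write $\mathbf h=(h_1,\dots,h_D)$ and fix $v\in\mathbb R^p$. As $G_h$ is trivial, $g\cdot\mathbf h\mapsto gv$ is a well-defined continuous map on a compact orbit. Approximate it uniformly by a polynomial map and average over $G$. The resulting equivariant map takes a value at $\mathbf h$ arbitrarily close to $v$. So graphs with loops span $\mathbb R^p$.

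To remove loops, contract two copies of $h_n$ in $n-1$ indices and sum over $n$. This gives a positive semidefinite matrix $A$. If $v\in E_a$ is nonzero and $v^\top Av=0$, then $h$ is constant along $v$, and the corresponding reflection lies in $G_h$. Hence $\Pi_aA\Pi_a$ is invertible on $E_a$. By the Cayley–Hamilton theorem, $\Pi_a$ is a polynomial in $\Pi_aA\Pi_a$ without constant term. Substituting this expression for each loop of colour $a$ produces graphs without loops. ∎

*Proof of Theorem 5.1.* Let $\Psi$ be the moment function of $(f,h,\dots,h)$ with $r$ copies of $h$. It depends only on $f_{\le Dr}$, so we may take $f$ to be a polynomial. In each of its monomials, every vertex $i\ge1$ has degree at most $D$. There are therefore at most $(Lr+1)^{Dr}$ monomials, each of degree at most $Dr$.

**Reduction to one coefficient.** By Lemma A.4, fix $p$ rooted graphs whose vectors form a basis. Attach disjoint copies of any $n\le K$ of them to vertex $0$. This gives a multigraph $m$ with $r\le C_0K$ and $m!\le C^n$, for which
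$$m!\,c_m=(\mathbb E\nabla^nf)[v_1,\dots,v_n],$$
where the $v_i$ are the chosen basis vectors. Since $\|f_{\le K}\|^2=\sum_{n\le K}|\mathbb E\nabla^nf|^2/n!$, it suffices to prove
$$\max_m|c_m|\le e^{CrR}\max_{J\in\mathcal J_K}|\mu_J(f)|\qquad\text{for all }r\le C_0K. \tag{8}$$

**Isolating a monomial.** We adapt the isolation argument of [21]. Draw $u_0,\dots,u_r$ independently and uniformly from the unit cube. Give each $m$ with $c_m\ne0$ the score
$$\mathrm{sc}(m)=\log|c_m|-R\,|\theta(m)|_u .$$
Suppose that a best monomial and a different monomial have scores within $\sqrt R$. Their sets of incident edges then differ at some vertex $i\ge1$. There are at most $(Lr+1)^D$ possible incidence patterns at $i$, counting colours and multiplicities.

For a fixed pattern, the best score has the form
$$c-R\sum_{i'\ne i}\theta_{\{i,i'\}}|u_i-u_{i'}|,$$
where $c$ does not depend on $u_i$. So for some pair of distinct patterns, a sum $\sum_{i'}\delta_{i'}|u_i-u_{i'}|$ lies within $R^{-1/2}$ of a quantity that does not depend on $u_i$. By rational independence, $\delta\ne0$. It has at most $2D$ nonzero entries, taken from a fixed finite set.

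Condition on the other points and let $u_i'$ be an independent copy of $u_i$. By the Cauchy–Schwarz inequality, the square of the probability of this event is at most
$$\mathbb P\Big(\Big|\sum_{i'}\delta_{i'}\big(|u_i-u_{i'}|-|u_i'-u_{i'}|\big)\Big|\le2R^{-1/2}\Big). \tag{9}$$
Multiply the sum in (9) over all choices of signs for its nonzero terms. The product is a polynomial in the coordinates. It is nonzero, because each factor is analytic on a connected set and nonzero by (2). Up to relabelling, it belongs to a fixed finite list. On the event in (9), its modulus is at most $CR^{-1/2}$.

For a fixed nonzero polynomial $P$ on a cube, the set $\{|P|\le\tau\}$ has volume $O(\tau^c)$ for some $c>0$. A union bound therefore shows that a near-tie has probability at most $Cr(Lr+1)^{2D}R^{-c}$, for a fixed $c>0$. The probability that some $|u_e|<R^{-1/2}$ is at most $Cr^2R^{-d/2}$. If $C_1$ is large, there is a configuration $u$ for which neither event occurs.

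**Rounding to pixels.** Round $Ru_i$ to lattice points, and translate them so that $j_0=0$. The remaining points form a set $J\in\mathcal J_K$. Throughout the pixel footprints,
$$\log\rho_a(s_e)=-\kappa_aR|u_e|+O(\log R).$$
So each term of $\Psi(\rho(s))$ has constant sign and modulus $\exp(\mathrm{sc}(m)+O(r\log R))$. For large $C_1$, the gap $\sqrt R$ makes the best term exceed twice the sum of the moduli of all the others. Integrating gives
$$|\mu_J(f)|\ge\tfrac12\exp\big(\max_m\mathrm{sc}(m)-Cr\log R\big).$$
Since $\mathrm{sc}(m)\ge\log|c_m|-CrR$, this proves (8) for $r\geq1$. For $r=0$, we have $c_0=\mu_\emptyset(f)$.

Finally, $|\mu_J(f)|\le\|Tf\|\,\|\prod_{i\in J}Y_i\|$. By Hölder's inequality and hypercontractivity, the last factor is at most $e^{K^C}$. ∎

Call $J$ *separated* if every matrix $(\rho_a(s_i-s_{i'}))$ is at least $I/2$, whenever one point is chosen in each footprint of $J\cup\{0\}$. This holds once the pixels are farther apart than a threshold depending on $|J|$. It holds throughout $\mathcal J_K$ if $C_1$ is large.

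**Lemma A.5.** *Let $J$ be separated, with $|J|=r$, and contained in the ball of radius $R\ge1$. Put $v=(\|f\|_4^2+\sigma_\zeta^2)\,\|h^2+\sigma_\eta^2\|_{2r}^r$, the last factor being $1$ if $r=0$. Then $\hat\mu_J(f)$ and $\tilde\mu_J$ have mean $\mu_J(f)$. Their variances are at most $C(R^d+r)v/N$ and $C(R^d+r)v/M$, respectively.*

*Proof.* Condition on $W$. This gives the means, and Jensen's and Hölder's inequalities bound the second moment of each summand by $v$. Summands at distance at most $CR$ thus have covariance at most $v$.

At a larger displacement $j$, the two summands involve disjoint noises and offsets. Their covariance is an average of covariances between functions of two Gaussian vectors. Each vector has covariance at least $I/2$. By the maximal correlation bound, the covariance of the summands is at most
$$2(r+1)\,v\,\max_a\sup_{|s|\ge|j|/2}|\rho_a(s)| .$$
This is summable in $j$. ∎

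*Proof of Theorem 5.2.* Let $\Delta_1$ be the supremum of $|\hat\mu_J(f')-\mu_J(f')|$ over $J\in\mathcal J_K$ and over the feasible polynomials. Let $\Delta_2=\max_J|\tilde\mu_J-\mu_J(f)|$.

The number of sets $J$, the dimension of the polynomial space, and the $L^4$ norms of an orthonormal basis of that space are all at most $e^{K^C}$. Summing the bound of Lemma A.5 over sets and basis elements gives, with a larger $C$,
$$\mathbb E\Delta_1^2+\mathbb E\Delta_2^2\le e^{K^C}(N^{-1}+M^{-1}).$$
The polynomial $f_{\le DC_0K}$ is feasible and has the same moments $\mu_J$ as $f$. By optimality of $f^\circ$,
$$\max_J|\mu_J(f^\circ-f)|\le2(\Delta_1+\Delta_2).$$
Apply Theorem 5.1 to $f^\circ-f$, and use $\|\hat f-f\|^2=\|(f^\circ-f)_{\le K}\|^2+\|f-f_{\le K}\|^2$. ∎

*Proof of Proposition 5.3.* For the first statement, the proof of Theorem 3.1 needs $\mu_J(f)=0$ only for separated $J$, by the hypothesis of Proposition A.2. These functionals therefore have no common nonzero null vector. Finitely many of them define an injective linear map on the given subspace. By Lemma A.5, its matrix and its value at $f$ are estimated with errors $O_{\mathbb P}(N^{-1/2})$ and $O_{\mathbb P}(M^{-1/2})$. The claim follows by perturbation of a matrix with full column rank.

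For the second statement, summability of the correlations gives $\operatorname{Var}(\sum_jc_j[h]_j)\le C|c|^2$. The noise adds $\sigma_\eta^2|c|^2$. Hence every canonical correlation between $W(s)$ and $Y$ is at most $\vartheta=(C/(C+\sigma_\eta^2))^{1/2}<1$. Gaussian conditional expectation then contracts the chaos of order $n$ by a factor of at most $\vartheta^n$, and it preserves orthogonality between different orders [19]. Averaging over $s\sim\omega$ completes the proof. ∎
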